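\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{On the complete classification of zero-group-velocity points\\ of Lamb waves in a homogeneous isotropic plate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine all real zero-group-velocity (ZGV) points of Lamb waves in a homogeneous isotropic plate with traction-free faces, for every Poisson ratio and at all frequencies. We prove that each dispersion curve has at most one ZGV point, and that this point is a nondegenerate minimum. The ZGV points correspond bijectively to the pairs of positive integers of opposite parity that satisfy two explicit inequalities. This gives a bisection method that finds all of them below a given frequency without initial approximations.

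The number of ZGV points depends on the arithmetic of the ratio $\chi$ of the shear and longitudinal wave speeds. For almost every $\chi$ there are asymptotically $16\pi^{-2}\chi(1+\chi^2)\log\Omega$ points below the frequency $\Omega$. If $\chi\ge\pi^{2/3}/\sqrt{32}$, which covers all Poisson ratios up to $0.416$, their total number is finite exactly when $\chi$ is a quotient of two odd integers, and this threshold is sharp. The values of $\chi$ for which there is no ZGV point form a set of measure zero and Hausdorff dimension one.
\end{abstract}

\section{Introduction}

We study Lamb waves in a homogeneous isotropic elastic plate with traction-free faces. We choose units in which the half-thickness, the density and the shear wave speed $c_T$ are equal to one. The only remaining parameter is
\[
\chi=\frac{c_T}{c_L}=\sqrt{\frac{1-2\nu}{2-2\nu}},
\]
where $c_L$ is the longitudinal wave speed and $\nu$ is the Poisson ratio. The range $-1<\nu<1/2$ corresponds to $0<\chi<\sqrt3/2$, but we allow all $\chi\in(0,1)$. A wave with the displacement $(\mathrm{i}v(y),w(y))e^{\mathrm{i}(kx-\omega t)}$ exists if and only if $\omega^2$ is an eigenvalue in $L^2(-1,1)^2$ of the form
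\begin{equation}\label{eq:form}
\int_{-1}^1\Big((\chi^{-2}-1)|w'-kv|^2+|w'+kv|^2+|v'+kw|^2\Big)\,dy,\qquad v,w\in H^1(-1,1).
\end{equation}
The problem splits into the symmetric family $\sigma=+$ ($v$ even, $w$ odd) and the antisymmetric family $\sigma=-$ ($v$ odd, $w$ even). In each family we order the eigenfrequencies as $\omega_0^\sigma(k)\le\omega_1^\sigma(k)\le\cdots$. The graphs of $\omega_n^+$ and $\omega_n^-$ over $k\ge0$ are the \emph{dispersion curves} $S_n$ and $A_n$. Near each real $k$ the eigenvalues of \eqref{eq:form} can be arranged into analytic branches \cite[Ch.~VII]{Kato}.

\begin{definition}
A point $(k_*,\omega_*)$ with $k_*>0$ is a \emph{ZGV (zero-group-velocity) point} if an analytic branch satisfies $\omega(k_*)=\omega_*$ and $\omega'(k_*)=0$.
\end{definition}

At a ZGV point the energy of a wave stays near its source. The resulting sharp resonances are used to measure thickness and elastic constants \cite{Prada}. For matrix pencils, including discretizations of \eqref{eq:form}, Plestenjak \cite{Ples} developed an algebraic theory of these points and methods that compute all of them, see also \cite{Kiefer}. A generic $n\times n$ bivariate pencil has $n(n-1)$ complex ZGV points. This number grows with the discretization and does not tell us which ZGV points the plate itself has. That is the question we answer here.

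The question is an old one. Tolstoy and Usdin \cite{Tolstoy} found a minimum on the curve $S_1$ in 1957. The curvature of the curves at $k=0$, and their nonzero slope when two cutoff frequencies coincide, go back to Mindlin \cite{Mindlin}; see \cite{Shuvalov} for anisotropic plates. Prada, Clorennec and Royer \cite{Prada} associated ZGV points with pairs of close cutoff frequencies and charted those of low order as functions of $\nu$. Hussain and Ahmad \cite{Hussain} studied incompressible plates. Kausel \cite{Kausel} discussed the number of ZGV points, also for rational $\chi$, and found them to be few in practice. He proposed to locate them by following the curves that start downwards.

A curve that starts downwards must have a ZGV point, but the behaviour at $k=0$ gives no upper bound on their number. As pointed out in \cite{Kiefer}, Kausel's procedure is complete only if no curve has two ZGV points and a curve that starts upwards has none. Both assumptions fail for anisotropic and for layered plates. We prove that both hold for every homogeneous isotropic plate. To our knowledge this has not been proved before.

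\begin{definition}\label{def:adm}
A pair $(i,j)$ of positive integers is \emph{admissible} for $\chi$ if $i+j$ is odd and
\begin{equation}\label{eq:adm}
i-\chi j<\frac2\pi\arctan\frac{16\chi}{\pi j},\qquad
j-\frac i\chi<\frac2\pi\arctan\frac{16\chi^3}{\pi i}.
\end{equation}
\end{definition}

\begin{theorem}\label{thm:main}
Let $0<\chi<1$.
\begin{enumerate}
\item[1)] Each dispersion curve has at most one ZGV point. A curve with none is strictly increasing. A curve with a ZGV point $(k_*,\omega_*)$ is strictly decreasing on $[0,k_*]$ and strictly increasing on $[k_*,\infty)$, and
\[
\omega''(k_*)>0,\qquad k_*<2,\qquad \omega_*/k_*>\max(\sqrt3,1/\chi).
\]
\item[2)] The ZGV points correspond bijectively to the admissible pairs. The point that belongs to $(i,j)$ lies on $S_n$ if $i$ is odd and on $A_n$ if $i$ is even, where $n=(i+j-1)/2$. Its frequency satisfies $(j-1)\pi/2<\omega_*<j\pi/2$.
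\end{enumerate}
\end{theorem}

Part 1) shows that the nondegeneracy known for generic pencils \cite[Thm.~A.1]{Ples} holds at the ZGV points of every isotropic plate. Part 2) turns the counting of ZGV points into a problem of Diophantine approximation. Let $N(\Omega)$ be the number of ZGV points with $\omega_*\le\Omega$, and let
\[
\chi_*=\pi^{2/3}/\sqrt{32}=0.3791\ldots,
\]
which corresponds to $\nu=0.4160\ldots$

\begin{theorem}\label{thm:count}
The following holds for $\chi\in(0,1)$.
\begin{enumerate}
\item[1)] Let $\chi=a/b$ in lowest terms. If $a$ and $b$ are odd, there are finitely many ZGV points. Otherwise $N(\Omega)=\Omega/(\pi b)+O(1)$.
\item[2)] For almost every $\chi$,
\[
\lim_{\Omega\to\infty}\frac{N(\Omega)}{\log\Omega}=\frac{16}{\pi^2}\,\chi(1+\chi^2).
\]
\item[3)] For every irrational $\chi\ge\chi_*$ there are infinitely many ZGV points. The irrational $\chi$ with finitely many ZGV points are dense in $(0,\chi_*)$.
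\item[4)] The set of $\chi$ with no ZGV point is closed in $(0,1)$ and has measure zero and Hausdorff dimension one. It contains $1/5,1/7,1/9,\ldots$ and does not meet $[0.3,\sqrt3/2]$. In particular, every plate with $-1<\nu\le0.45$ has a ZGV point.
\end{enumerate}
\end{theorem}

In Section~\ref{sec:aux} we write the Rayleigh--Lamb equation in terms of two solutions of one Riccati equation. Section~\ref{sec:prop} contains the main step: the Riccati equation makes the second derivative at a ZGV point a rational expression, whose sign we determine. Section~\ref{sec:cut} relates ZGV points to cutoff frequencies and completes the proof of Theorem~\ref{thm:main}. Theorem~\ref{thm:count} is proved in Section~\ref{sec:count}. We give a globally convergent method in Section~\ref{sec:alg} and examples in Section~\ref{sec:ex}. The proofs need no computation beyond a few values of elementary functions.

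\section{Auxiliary results}\label{sec:aux}

We use the notation
\[
\tau=\chi^2,\quad u=k^2,\quad E=\omega^2,\qquad P=\tau E-u,\quad Q=E-u,\quad D=E-2u.
\]
Partial derivatives always refer to the independent variables $u$ and $E$. For $k>0$ the form \eqref{eq:form} is positive definite, so $E>0$ and $P<Q$ on the dispersion curves. Korn's inequality on $(0,1)\times(-1,1)$ shows that $\omega_n^\sigma(k)\to\infty$ as $k\to\infty$.

Let
\[
T_+(z)=\sqrt z\tan\sqrt z,\qquad T_-(z)=-\sqrt z\cot\sqrt z.
\]
We write $T_\pm=f_\pm/g_\pm$ with the entire functions $f_+=\sqrt z\sin\sqrt z$, $g_+=\cos\sqrt z$, $f_-=-\cos\sqrt z$ and $g_-=\sin\sqrt z/\sqrt z$. For $k>0$ the curves of the family $\sigma$ satisfy the Rayleigh--Lamb equation \cite{Lamb}, \cite[Ch.~6]{Achenbach}
\begin{equation}\label{eq:RL}
F(u,E):=D^2g_\sigma(P)g_{-\sigma}(Q)-4uf_\sigma(P)f_{-\sigma}(Q)=0.
\end{equation}
We abbreviate
\[
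X=T_\sigma(P),\quad Z=T_{-\sigma}(Q),\qquad X'=T_\sigma'(P),\quad Z'=T_{-\sigma}'(Q).
\]
Away from the poles, \eqref{eq:RL} reads $D^2=4uXZ$.

We have $T_+(z)T_-(z)=-z$ and, with $a_l=(l-\frac12)^2\pi^2$,
\begin{equation}\label{eq:pf}
T_+(z)=\sum_{l\ge1}\frac{2z}{a_l-z},\qquad T_-(z)=-1+\sum_{l\ge1}\frac{2z}{l^2\pi^2-z}.
\end{equation}
Let $T$ be either of the two functions. By \eqref{eq:pf}, $T'>0$ at all real points that are not poles, and $T$ is convex to the left of its first pole. Near a pole $a$,
\begin{equation}\label{eq:pole}
1/T(z)=(a-z)/(2a)+O((a-z)^2).
\end{equation}
Both functions solve the Riccati equation
\begin{equation}\label{eq:ric}
2zT'=z+T+T^2.
\end{equation}
It follows that $\ell=T'/T$ satisfies
\begin{equation}\label{eq:ell}
2\ell=\frac{T+1}z+\frac1T,\qquad \ell'=\ell^2-\frac\ell T-\frac1{2z}\Big(3\ell-\frac1T\Big).
\end{equation}

\begin{lemma}\label{lem:T}
Let $T\in\{T_+,T_-\}$ and let $z$ be a real number such that $T(z)<0$.
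\begin{enumerate}
\item[a)] If $z>\pi^2/4$, then $T'(z)>1/3$ and $zT'(z)>3$.
\item[b)] In any case, $T'(z)\ge1/3$ or $|T(z)|\,T'(z)\ge1/3$.
\end{enumerate}
\end{lemma}

\begin{proof}
a) By \eqref{eq:ric}, $2zT'\ge z-1/4$. This gives the first bound, and also the second one if $z>25/4$. If $z\le25/4$, then $T=T_+$ and $2zT'=z+|T|(|T|-1)$, where $|T|$ decreases with $z$. For $\sqrt z\le9/4$ we have $z>2.4$ and $|T|>2.7$. For $9/4\le\sqrt z\le5/2$ we have $z>5$ and $|T|>1.8$. In both cases $2zT'>6$.

b) By a) we may assume $z\le\pi^2/4$. If $z\ge0$, then $T=T_-$ and $T'(z)\ge T_-'(0)=1/3$. So let $z=-x^2$ with $x>0$.

If $T=T_-$, then $T^2=x^2+x^2/\sinh^2x$. The last term equals $\prod_l(1+x^2/(l\pi)^2)^{-2}$, which is a convex function of $x^2$ with slope $-1/3$ at zero. Hence $2|T|T'\ge2/3$.

If $T=T_+$, then $|T|=x\tanh x$ and $2T'=x^{-1}\tanh x+\cosh^{-2}x$. Thus $|T|T'\ge\frac12\tanh^2x$ and $T'\ge1-\tanh^2x$. One of these two bounds is at least $1/3$.
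\end{proof}

\section{Main properties}\label{sec:prop}

If we differentiate \eqref{eq:RL} along an analytic branch, we see that $F=F_u=0$ at a ZGV point. We first find out where this can happen. We write $\alpha=X'/X$ and $\beta=Z'/Z$.

\begin{lemma}\label{lem:types}
Let $u,E>0$ and $F=F_u=0$. Then $X$ and $Z$ are finite and one of the following holds:
\begin{enumerate}
\item[a)] $D$, $X$ and $Z$ are positive, and
\begin{equation}\label{eq:crit}
D^2=4uXZ,\qquad \alpha+\beta=\frac1u+\frac4D;
\end{equation}
\item[b)] $D=X=Z=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that $P$ is a pole of $T_\sigma$. Then $Z=0$ by \eqref{eq:RL}, and locally $F$ is a nonvanishing multiple of $D^2/X-4uZ$. By \eqref{eq:pole}, the $u$-derivative of this function is $D^2/(2P)+4uZ'>0$, a contradiction. In the same way, $Q$ is not a pole of $T_{-\sigma}$. Thus $G=D^2-4uXZ$ satisfies $G=0$ and
\[
0=G_u=-4D-4XZ+4u(X'Z+XZ').
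\]
If $D=0$, this gives b). If $D\ne0$, it gives \eqref{eq:crit}. Since $1/u+4/D=(E+2u)/(uD)$, the numbers $D$, $X$ and $Z$ then have the same sign.

Suppose that they are negative and put $\xi=-X$ and $\zeta=-Z$. Note that $u>Q$. We consider three cases.

\smallskip\noindent\emph{Case 1: $Q>\pi^2/4$.} From \eqref{eq:crit} we get
\[
\frac4{|D|}=\frac{uX'+\xi}{u\xi}+\frac{Z'}\zeta\ge2\sqrt{\frac{(uX'+\xi)Z'}{u\xi\zeta}}=\frac4{|D|}\sqrt{(uX'+\xi)Z'},
\]
so $(uX'+\xi)Z'\le1$. Lemma~\ref{lem:T}~a) gives $uZ'>3$ and $Z'>1/3$. If $X'\ge1/3$, then $uX'Z'>1$. Otherwise $\xi X'\ge1/3$ by Lemma~\ref{lem:T}~b), and $((uX'+\xi)Z')^2\ge4\,\xi X'\cdot uZ'\cdot Z'>1$. Both are impossible.

\smallskip
In the other two cases we use $D^2=E^2-4uQ$ and $Q=\zeta\,T_\sigma(Q)$ to write
\begin{equation}\label{eq:G2}
G=E^2-4u\zeta\big(T_\sigma(Q)-T_\sigma(P)\big).
\end{equation}

\noindent\emph{Case 2: $Q\le\pi^2/4$ and $\sigma=-$.} Since $T_+(Q)<0$, we have $P<Q<0$. By \eqref{eq:G2}, the equations $G=G_u=0$ imply
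\begin{equation}\label{eq:A0}
\frac1u+\frac{Z'}\zeta=\frac{T_-'(Q)-T_-'(P)}{T_-(Q)-T_-(P)}.
\end{equation}
The formulas for $T_+$ in the proof of Lemma~\ref{lem:T} give $Z'/\zeta>1/(2|Q|)$. The function $x\coth x=-T_-(-x^2)$ is convex in $x$, which means that $T_-''(z)\le T_-'(z)/(2|z|)$ for $z<0$. Hence the right-hand side of \eqref{eq:A0} is at most $1/(2|Q|)$, a contradiction.

\smallskip\noindent\emph{Case 3: $Q\le\pi^2/4$ and $\sigma=+$.} Now $Q<a_1$ and $P<0$. By \eqref{eq:pf}, the weights $2\zeta/(a_l-Q)$ are positive and add up to one. Let $\langle\cdot\rangle$ be the corresponding mean and let $y_l=a_l/(a_l-P)$. Since $Q-P=(1-\tau)E$, formula \eqref{eq:G2} becomes
\[
G=E\big(E-4(1-\tau)u\langle y\rangle\big).
\]
With $b_l=1/(a_l-Q)$, differentiation gives
\[
\partial_u\langle y\rangle=-\frac{\langle y(1-y)\rangle}{|P|}-\big(\langle yb\rangle-\langle y\rangle\langle b\rangle\big)>-\frac{\langle y\rangle(1-\langle y\rangle)}{|P|}.
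\]
Here we used $\langle y^2\rangle\ge\langle y\rangle^2$, and that the covariance is negative because $y_l$ strictly increases and $b_l$ strictly decreases with $l$. From $G=0$ and $4\tau(1-\tau)\le1$ we get $\langle y\rangle\ge\tau E/u=1-|P|/u$. Therefore $\partial_u(u\langle y\rangle)>0$, which contradicts $G_u=0$.
\end{proof}

We call the points in Lemma~\ref{lem:types} points of type a) and b). The next lemma shows that those of type b) are not ZGV points.

\begin{lemma}\label{lem:typeb}
Every analytic branch through a point of type b) has positive slope there.
\end{lemma}

\begin{proof}
Let $e=dE/du$ along the branch. The second order terms of $D^2=4uXZ$ give
\[
(2-e)^2=4uX'Z'(1-\tau e)(1-e).
\]
All zeros of $T_\pm$ have the form $(l\pi/2)^2$ with $l\ge0$. By \eqref{eq:ric} the derivative at a positive zero is $1/2$, while $T_+'(0)=1$. We have $u=Q>P\ge0$. If $P=0$, then $4uX'Z'=2u\ge\pi^2/2$. If $P>0$, then $4uX'Z'=u\ge\pi^2$. So $4uX'Z'>4$.

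From $P=(2\tau-1)u$ we get $\tau\ge1/2$. If $e\le0$, then $2-e\le2(1-\tau e)$ and $2-e\le2(1-e)$, which would give $4uX'Z'\le4$.
\end{proof}

We now consider a point of type a). As $T_\pm\le0$ on $(-\infty,0]$ and $T_-\le0$ on $(-\infty,\pi^2/4]$, we have
\begin{equation}\label{eq:PQ}
0<P<Q,\qquad Q>\pi^2/4.
\end{equation}
We introduce
\[
r=\frac Du,\qquad \rho=\frac DP,\qquad \lambda=\frac DQ=\frac r{r+1},\qquad V=X+1,\qquad W=Z+1.
\]
Then $D=4XZ/r$. By \eqref{eq:ell}, the second equation in \eqref{eq:crit} is equivalent to
\begin{equation}\label{eq:con}
\rho V+\lambda W+\frac4r(X+Z)=2r+8.
\end{equation}

\begin{lemma}\label{lem:loc}
At a point of type a) we have $X+Z<2r$, $u<4$ and $r>1$.
\end{lemma}

\begin{proof}
If $X+Z\ge2r$, then, as $\rho>\lambda$, the left-hand side of \eqref{eq:con} exceeds $\lambda(2r+2)+8=2r+8$. Hence $X+Z<2r$ and $u=4XZ/r^2<4$.

Suppose that $s:=1/r\ge1$. Then $Q\le2u<\pi^2$. Since $T_+<0$ on $(\pi^2/4,\pi^2)$, it follows from \eqref{eq:PQ} that $\sigma=+$ and $P<\pi^2/4$. By convexity, $P/X=-T_-(P)\le1-P/3$, that is, $1/P\ge1/X+1/3$. With \eqref{eq:ell} and \eqref{eq:crit} this yields
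\begin{equation}\label{eq:S1}
\frac2u+\frac8D\ge\frac2X+\frac43+\frac X3+\frac{Z+1}Q+\frac1Z.
\end{equation}
Here $2/X+1/Z\ge4\sqrt{2u}/D$, so \eqref{eq:S1} forces $u<2$. Thus $Q<4$.

We multiply \eqref{eq:S1} by $Q=4s(1+s)XZ$ and get
\[
\frac2s+9+8s\ge8s(1+s)Z+\frac{4Q}3+\frac{Q^2}{12s(1+s)Z}+Z+\frac QZ.
\]
Completing the square in $s$ gives $8s(1+s)Z-8s\ge-2(1-Z)^2/Z$, and therefore
\begin{equation}\label{eq:S1b}
5+\frac2s-\frac{Q^2}{12s(1+s)Z}\ge\frac{Q-2}Z-Z+\frac{4Q}3.
\end{equation}
The function $T_-$ is convex on $[\pi^2/4,4]$, with $T_-(\pi^2/4)=0$ and $T_-(4)<0.916$. Hence $Q\ge2.46+\frac53Z$, which also gives $Q^2\ge16Z$. So the left-hand side of \eqref{eq:S1b} is at most
\[
5+\frac2{3s}+\frac4{3(1+s)}\le\frac{19}3,
\]
while the right-hand side is at least $0.46/Z+\frac{11}9Z+4.94>6.4$. This contradiction shows that $r>1$.
\end{proof}

Where $D$, $X$ and $Z$ are positive, the dispersion relation is $L=0$ with $L=\log(4uXZ/D^2)$. In this region
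\begin{equation}\label{eq:L}
L_u=\frac1u+\frac4D-\alpha-\beta,\qquad uL_u+EL_E=P\alpha+Q\beta-1>0,
\end{equation}
where the inequality follows from \eqref{eq:ell}. The next lemma is the central estimate of the paper.

\begin{lemma}\label{lem:key}
At a point of type a) we have $L_{uu}<0$.
\end{lemma}

\begin{proof}
We first compute $J=-D^2L_{uu}$. Put $A=D\alpha$, $B=D\beta$, $x=D/X=4Z/r$ and $z=D/Z=4X/r$. Then
\[
2A=\rho V+x,\qquad 2B=\lambda W+z,\qquad A+B=r+4.
\]
By \eqref{eq:ell},
\[
J=r^2-8-A^2-B^2+Ax+Bz+\tfrac12\rho(3A-x)+\tfrac12\lambda(3B-z).
\]
We insert $A^2+B^2=(r+4)^2-2AB$ and use
\begin{align*}
2AB+Ax+Bz&=(r+4)(x+z)+\tfrac12\rho\lambda VW-\tfrac12xz,\\
(r+4)(x+z)-8r-24&=4(1-\rho)V+4(1-\lambda)W,
\end{align*}
where the second identity follows from \eqref{eq:con}. The result is
\begin{equation}\label{eq:J1}
J=\big(4-4\rho+\tfrac34\rho^2\big)V+\big(4-4\lambda+\tfrac34\lambda^2\big)W+\tfrac12\rho\lambda VW+\frac{\rho Z+\lambda X}r-\frac{8XZ}{r^2}.
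\end{equation}

Next we set
\[
m=1+\frac2r,\qquad \mu=\frac{m+1}{2m}=\frac{r+1}{r+2},\qquad \eta=(m-1)Z=\frac{2Z}r,
\]
so that $\lambda=2-1/\mu$, and we define $t$ by $\rho=2-t/\mu$. Then \eqref{eq:con} and \eqref{eq:J1} become
\begin{equation}\label{eq:con2}
(m+1)X=(m+1)r+1+tV-mZ
\end{equation}
and
\[
4\mu^2J=(3t^2+2t)V+3+(3+2t)Z+\frac{(m+1)^2}m(1-t)Z-\frac{2Z}m\Big((m^2-m-1)(m+1)X+tX\Big).
\]
In the last term we substitute \eqref{eq:con2} and $tX=tV-t$. Collecting terms, we obtain
\begin{equation}\label{eq:J2}
4\mu^2J=3Vt^2+2t\big(V(1-\eta)-\mu\eta\big)+3+\Big(2r^2-\frac{3r}2-6+2\mu\Big)\eta+\Big(2+r-\frac{r^2}2\Big)\eta^2.
\end{equation}

It remains to show that \eqref{eq:J2} is positive. By Lemma~\ref{lem:loc},
\[
1<V<1+2r,\qquad 0<\eta<4,\qquad \tfrac23<\mu<1,\qquad h:=r-1>0.
\]
Completing the square in $t$, we see that the sum of the first two terms of \eqref{eq:J2} is at least
\[
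-\frac{(V(1-\eta)-\mu\eta)^2}{3V}\ge-\frac{1+2r}3(1-\eta)^2+\frac23\mu\eta(1-\eta)-\frac13\mu^2\eta^2.
\]
Therefore
\begin{align*}
4\mu^2J&\ge\frac{8-2r}3+\Big(2r^2-\frac r6-\frac{16}3+\frac{8\mu}3\Big)\eta+\Big(\frac53+\frac r3-\frac{r^2}2-\frac{2\mu+\mu^2}3\Big)\eta^2\\
&\ge\Big(2-\frac{31}{18}\eta+\frac12\eta^2\Big)+hR,\qquad
R=-\frac23+\frac{23}6\eta-\frac23\eta^2+\frac h2\eta(4-\eta).
\end{align*}
In the second step we replaced $\mu$ by $2/3$ in the coefficient of $\eta$ and by $1$ in the coefficient of $\eta^2$. The quadratic in parentheses has a negative discriminant and is positive, so it suffices to show that $R>0$.

Let $1\le\eta<4$. The first three terms of $R$ form a concave function that is positive at $\eta=1$ and $\eta=4$, and the last term is positive. Now let $\eta<1$. Then $R\ge-\frac23+\frac32(r+1)\eta$. By \eqref{eq:PQ} and Lemma~\ref{lem:loc},
\[
2<Q=(m+1)X\eta<4(r+1)\eta,
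\]
so $R>-\frac23+\frac34>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 1)]
Take a point with $k>0$ on a dispersion curve. If it is of type b), both one-sided derivatives of the curve are positive by Lemma~\ref{lem:typeb}. If $F_u\ne0$, then $F_u+F_E\,dE/du=0$ along an analytic branch shows that $F_E\ne0$. So the curve is analytic near the point and has nonzero slope.

By Lemma~\ref{lem:types}, all other points are of type a). There $L_E>0$ by \eqref{eq:L}, so the curve is again analytic. It satisfies $dE/du=0$ and, by Lemma~\ref{lem:key}, $d^2E/du^2=-L_{uu}/L_E>0$.

Thus the ZGV points are exactly the local extrema of the curves in $k>0$, and all of them are nondegenerate minima. Between two minima there would be a local maximum, so a curve has at most one. A continuous function without local extrema on an open interval is strictly monotone there. As $\omega_n^\sigma(k)\to\infty$, this gives the stated monotonicity. The bounds on $k_*$ and $\omega_*/k_*$ are the inequalities $u<4$, $r>1$ and $P>0$.
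\end{proof}

\section{Relation to the cutoff frequencies}\label{sec:cut}

By part 1) of Theorem~\ref{thm:main}, the following are equivalent for a dispersion curve:
\begin{equation}\label{eq:equiv}
\text{it has a ZGV point}\iff\omega(k)<\omega(0)\text{ for some }k>0\iff\omega(k)<\omega(0)\text{ for all small }k>0.
\end{equation}
We can therefore decide the existence of a ZGV point at $k=0$. The expansions used below are classical \cite{Mindlin}. We derive them in our notation and also settle the case of vanishing curvature.

For $k=0$ the form \eqref{eq:form} decouples. Its eigenfrequencies are the \emph{shear cutoffs} $j\pi/2$ and the \emph{longitudinal cutoffs} $i\pi/(2\chi)$ with integers $i,j\ge0$. In the symmetric family $i$ is odd and $j$ is even, and in the antisymmetric family the parities are reversed. For all integers with these parities,
\begin{equation}\label{eq:cot}
T_\sigma(p^2)=p\cot(i\pi/2-p),\qquad T_{-\sigma}(q^2)=q\cot(j\pi/2-q).
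\end{equation}

We write the conditions \eqref{eq:adm} as $\varphi_{ij}(\chi)<0$ and $\psi_{ij}(\chi)<0$, where
\[
\varphi_{ij}(\chi)=i-\chi j-\frac2\pi\arctan\frac{16\chi}{\pi j},\qquad
\psi_{ij}(\chi)=j-\frac i\chi-\frac2\pi\arctan\frac{16\chi^3}{\pi i}.
\]
Clearly $\varphi_{ij}$ is strictly decreasing. The function $\psi_{ij}$ is strictly increasing, since $\psi_{ij}'\ge i/\chi^2-3/(\pi\chi)>0$. Every admissible pair satisfies
\begin{equation}\label{eq:window}
-\chi<i-\chi j<1,
\end{equation}
and in particular $i<j$.

\begin{lemma}\label{lem:cut}
The curves with a ZGV point correspond bijectively to the admissible pairs. The curve that belongs to $(i,j)$ is the lowest curve that starts at $\frac\pi2\min(j,i/\chi)$ in the family given by the parities of $i$ and $j$.
\end{lemma}

\begin{proof}
The curves $S_0$ and $A_0$ start at zero and have no ZGV point by \eqref{eq:equiv}. Let $E_0>0$ be the square of a cutoff. The substitution $v\mapsto-v$ shows that the spectrum is even in $k$.

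Let the cutoff be double, so that $i=\chi j$ and the pair $(i,j)$ is admissible. We insert a branch $E=E_0+ek+O(k^2)$ in $D^2/(XZ)=4u$ and get $e^2=16$ from \eqref{eq:pole}. By evenness both signs of $e$ occur. So the lower of the two curves has a ZGV point and the upper one does not.

At a simple cutoff, $E=E_0+\gamma u+O(u^2)$. For a shear cutoff $j\pi/2$ we choose $i$ of the opposite parity such that $\delta=i-\chi j\in(-1,1]$. Then $\delta\ne0$, and the equation $D^2/Z=4uX$ together with \eqref{eq:pole} and \eqref{eq:cot} gives
\[
\gamma=1-\frac{8T_\sigma(\tau E_0)}{E_0}=1-\frac{16\chi}{\pi j}\cot\frac{\pi\delta}2.
\]
For a longitudinal cutoff $i\pi/(2\chi)$ we choose $j$ of the opposite parity such that $\delta=j-i/\chi\in(-1,1]$. Again $\delta\ne0$, and $D^2/X=4uZ$ gives
\[
\tau\gamma=1-\frac{8\tau T_{-\sigma}(E_0)}{E_0}=1-\frac{16\chi^3}{\pi i}\cot\frac{\pi\delta}2.
\]
If $\delta<0$, then $\gamma>0$. If $\delta>0$, then $\gamma$ has the sign of $\varphi_{ij}$ in the first case and of $\psi_{ij}$ in the second, and the other inequality in \eqref{eq:adm} holds trivially. Thus $\gamma<0$ exactly when $(i,j)$ is admissible and the given cutoff is the smaller of its two cutoffs. By \eqref{eq:window}, every admissible pair with $i\ne\chi j$ arises in this way.

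In view of \eqref{eq:equiv}, it remains to show that a curve with $\gamma=0$ has no ZGV point. Otherwise $\omega(k_1)<\omega(0)$ for some $k_1>0$. Since the eigenvalues are continuous in $\chi$, this inequality persists for nearby $\chi$, and so does the simplicity of the cutoff. By \eqref{eq:equiv}, $\gamma\le0$ for all nearby $\chi$. This contradicts the strict monotonicity of $\varphi_{ij}$ and $\psi_{ij}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 2)]
Let $(i,j)$ be admissible. By \eqref{eq:window}, the cutoffs of its family below $\frac\pi2\min(j,i/\chi)$ are exactly those with indices $i'<i$ and $j'<j$. There are $\lfloor i/2\rfloor+\lfloor j/2\rfloor=(i+j-1)/2$ of them, and this is the index of the curve.

We show that its ZGV point lies in the cell
\begin{equation}\label{eq:cell}
\frac{(i-1)\pi}2<\sqrt P<\frac{i\pi}2,\qquad \frac{(j-1)\pi}2<\sqrt Q<\frac{j\pi}2.
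\end{equation}
On $[0,k_*]$ the functions $P$, $Q$ and $D$ strictly decrease along the curve. In particular $D>0$ there, because $D>0$ at $k_*$. By \eqref{eq:window} the curve is in the cell for small $k>0$, and it can leave only through one of the lower bounds. At such a point $X$ and $Z$ are finite and $XZ=0$ by \eqref{eq:cot}, which contradicts $D^2=4uXZ$.

Hence $(j-1)\pi/2<\sqrt Q<\omega_*<\omega(0)\le j\pi/2$. Different pairs have disjoint cells and therefore give different ZGV points.
\end{proof}

\section{Number of ZGV points}\label{sec:count}

By Theorem~\ref{thm:main}, $N(M\pi/2)$ is the number of admissible pairs with $j\le M$, for every positive integer $M$. Put
\[
\theta(i,j)=j(i-\chi j),\qquad c_1=32\chi/\pi^2,\qquad c_2=32\chi^3/\pi^2.
\]
The conditions \eqref{eq:adm} read
\begin{equation}\label{eq:theta}
-\frac{2\chi j}\pi\arctan\frac{16\chi^3}{\pi i}<\theta(i,j)<\frac{2j}\pi\arctan\frac{16\chi}{\pi j}.
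\end{equation}
Thus, for each $\varepsilon>0$ and all pairs with $i+j$ odd and $j$ large enough,
\begin{equation}\label{eq:asym}
-c_2+\varepsilon<\theta<c_1-\varepsilon\ \Longrightarrow\ (i,j)\text{ is admissible}\ \Longrightarrow\ -c_2-\varepsilon<\theta<c_1.
\end{equation}

We use standard facts on continued fractions \cite{Khinchin} and the following two known results.

\begin{lemma}\label{lem:nt}\mbox{}
\begin{enumerate}
\item[a)] \emph{(Schmidt \cite[Thm.~1]{Schmidt})} Let $I_1\supseteq I_2\supseteq\cdots$ be intervals modulo one such that $\Psi(M)=\sum_{j\le M}|I_j|\to\infty$. For almost every $x$, the number of positive integers $j\le M$ with $jx\in I_j$ modulo one is $(1+o(1))\Psi(M)$.
\item[b)] \emph{(Jarn\'{\i}k \cite{Jarnik})} Let $\mathcal B_K$ be the set of irrationals in $(0,1)$ whose partial quotients are all at most $K$. The Hausdorff dimension of $\mathcal B_K$ tends to one as $K\to\infty$.
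\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
1) If $i\ne\chi j$, then $|\theta|\ge j/b$, so only finitely many such pairs are admissible. The pairs with $i=\chi j$ are $(la,lb)$, and they are admissible exactly when $l(a+b)$ is odd.

\smallskip
2) Fix positive rational numbers $d_1,d_2$ and let $x=(1+\chi)/2$. We have $jx=(i+j)/2-(i-\chi j)/2$. For large $j$, an integer $i$ with $i+j$ odd and $-d_2<\theta<d_1$ therefore exists if and only if
\[
jx\in\Big(\frac12-\frac{d_1}{2j},\ \frac12+\frac{d_2}{2j}\Big)\pmod1,
\]
and it is then unique. By Lemma~\ref{lem:nt}~a), for almost every $\chi$ and all such $d_1,d_2$, the number of these $j\le M$ is asymptotic to $\frac12(d_1+d_2)\log M$. We let $(d_1,d_2)$ tend to $(c_1,c_2)$ from below and from above and apply \eqref{eq:asym}.

\smallskip
3) Let $\chi\ge\chi_*$ be irrational. Then $c_2\ge1/\sqrt{32}$ and $c_1\ge\sqrt{32}\,\pi^{-4/3}>6/5$. Suppose that only finitely many pairs are admissible. Let $\chi=[0;b_1,b_2,\ldots]$ have the convergents $p_n/q_n$ and put $\mathbf v_n=(p_n,q_n)$. For even $n$ let $x_n=[b_{n+1};b_{n+2},\ldots]$ and $y_n=q_{n-1}/q_n$. Then
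\[
0<\theta(\mathbf v_{n-1})<1,\qquad
\theta(\mathbf v_n)=-\frac1{x_n+y_n},\qquad
\theta(\mathbf v_{n-1}+\mathbf v_n)=\frac{(x_n-1)(1+y_n)}{x_n+y_n}.
\]

Let $n$ be large and even. By \eqref{eq:asym}, the coprime pairs $\mathbf v_{n-1}$ and $\mathbf v_{n+1}$ cannot have an odd sum, so all their entries are odd. As consecutive convergents have determinant $\pm1$, the pairs $\mathbf v_n$ and $\mathbf v_{n-1}+\mathbf v_n$ have odd sums. From $\mathbf v_{n+1}=b_{n+1}\mathbf v_n+\mathbf v_{n-1}$ we see that $b_{n+1}$ is even. Since $\mathbf v_n$ and $\mathbf v_{n-1}+\mathbf v_n$ are not admissible,
\begin{equation}\label{eq:cf}
x_n+y_n\le\frac1{c_2}+o(1)<6,\qquad \frac{(x_n-1)(1+y_n)}{x_n+y_n}>\frac65.
\end{equation}
The first inequality gives $b_{n+1}\in\{2,4\}$. The fraction in the second increases with $x_n$ and $y_n$. It is below $1$ if $x_n<3$, and below $12/11$ if $x_n<5$ and $y_n\le1/2$. Hence $b_{n+1}=4$ and $y_n>1/2$, which means that $b_n=1$.

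So the continued fraction is eventually periodic, $x_n\to2\sqrt2+2$ and $y_n\to2\sqrt2-2$. Now \eqref{eq:cf} gives $c_2\le1/\sqrt{32}$, that is, $\chi=\chi_*$. This is impossible, because $\chi$ is a quadratic irrational and $\chi_*$ is transcendental.

For the second statement, let $p/q<\chi_*$ be a positive reduced fraction with $p$ and $q$ odd. Choose integers $p'$ and $q'>0$ with $pq'-p'q=1$. Put $x=2\sqrt2+2$, $y=2\sqrt2-2$ and
\[
\chi=\frac{p+xp'}{q+xq'}.
\]
This number is irrational and tends to $p/q$ as $q'\to\infty$, so those among such numbers that lie in $(0,\chi_*)$ are dense there. For them $c_2<1/\sqrt{32}$ and $c_1<1.23<7/\sqrt{32}$.

Write $(i,j)=s(p,q)+t(p',q')$ with integers $s,t$. Then $i-\chi j=(sx-t)/(q+xq')$. Along an infinite sequence of admissible pairs we would have $t=sx+o(1)$ and $s\to\infty$, and hence
\[
\theta=(1+o(1))\frac{(sx-t)(sy+t)}{\sqrt{32}}=(1+o(1))\frac{H}{\sqrt{32}},\qquad H=8s^2-(t-2s)^2.
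\]
The integer $H$ is nonzero and congruent to $0$, $4$ or $7$ modulo $8$. If $H=4$, then $t$ is even and $s$ is odd, so $i+j$ is even. Therefore $H\le-1$ or $H\ge7$, which contradicts \eqref{eq:asym}.

\smallskip
4) The set is closed because \eqref{eq:adm} is an open condition, and it has measure zero by 2).

Let $\chi=1/(4K+8+x)$ with $x\in\mathcal B_K$. An admissible pair has $\chi j<2i$ by \eqref{eq:window}, so \eqref{eq:theta} gives
\[
|\theta|<\max(c_1,2c_2)<4\chi<\frac1{K+2}.
\]
By Legendre's criterion, $i/j$ is a convergent $p_n/q_n$ of $\chi$, and $n\ge1$ because $i\ge1$. But then $|\theta|\ge q_n|p_n-\chi q_n|>1/(b_{n+1}+2)\ge1/(K+2)$. So there is no admissible pair. The map $x\mapsto\chi$ is bi-Lipschitz, and Lemma~\ref{lem:nt}~b) shows that the dimension is one.

Let $\chi=1/b$ with odd $b\ge5$. For an admissible pair, the integer $l=ib-j$ is odd, and it is positive by \eqref{eq:window}. From \eqref{eq:theta} we get $lj<32/\pi^2<4$. Then $b\le l+j\le4$, a contradiction.

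Finally, $\varphi_{12}(0.3)<-0.01$, $\psi_{12}(0.8)<-0.01$, $\varphi_{45}(0.8)<0$ and $\psi_{45}(\sqrt3/2)<-0.05$. By monotonicity, $(1,2)$ is admissible on $[0.3,0.8]$ and $(4,5)$ is admissible on $[0.8,\sqrt3/2]$.
\end{proof}

\section{A globally convergent method}\label{sec:alg}

Let $(i,j)$ be admissible. We parameterize its curve inside the cell \eqref{eq:cell} by the slowness $s=k/\omega$, where
\begin{equation}\label{eq:smax}
0<s<s_{ij},\qquad s_{ij}^2=\min\Big(\frac13,\ \frac{\chi^2j^2-(i-1)^2}{j^2-(i-1)^2}\Big).
\end{equation}
The ray $k=s\omega$ meets the cell in the interval
\begin{equation}\label{eq:ray}
\max\Big(\frac{i-1}{\sqrt{\chi^2-s^2}},\frac{j-1}{\sqrt{1-s^2}}\Big)<\frac{2\omega}\pi<\min\Big(\frac{i}{\sqrt{\chi^2-s^2}},\frac{j}{\sqrt{1-s^2}}\Big).
\end{equation}
By \eqref{eq:window}, for $s<1/\sqrt3$ the ray meets the cell exactly when $s<s_{ij}$.

\begin{lemma}\label{lem:alg}
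For each $s$ in \eqref{eq:smax}, the function $L$ is strictly increasing on the interval \eqref{eq:ray} and has one zero $\omega(s)$ there. The value of $L_u$ at this zero is positive for $s<k_*/\omega_*$ and negative for $s>k_*/\omega_*$, where $(k_*,\omega_*)$ is the ZGV point of $(i,j)$.
\end{lemma}

\begin{proof}
On the interval, $D$, $X$ and $Z$ are positive, so $L$ increases by \eqref{eq:L}. By \eqref{eq:cot} it runs from $-\infty$ to $\infty$. Thus $E(s)=\omega(s)^2$ is well defined and analytic, and $(uL_u+EL_E)E'(s)=-2sE^2L_u$. At each zero of $L_u$ along this curve we have $E'(s)=0$, and so $\frac{d}{ds}L_u=2sEL_{uu}<0$ by Lemma~\ref{lem:key}. Hence there is at most one zero. By Theorem~\ref{thm:main} and \eqref{eq:cell}, the ZGV point is one.
\end{proof}

By Theorem~\ref{thm:main} and Lemma~\ref{lem:alg}, the following method converges in exact arithmetic to every ZGV point in the given range and to nothing else.

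\medskip
\noindent\rule{\textwidth}{0.5pt}\\
\textbf{Algorithm 1: ZGV points of a homogeneous isotropic plate.}\\[-2mm]
\rule{\textwidth}{0.3pt}\\
\textbf{Input:} $\chi\in(0,1)$ and a positive integer $M$.\\
\textbf{Output:} All ZGV points with $\omega_*\le M\pi/2$.\\
\begin{tabular}{ll}
{\footnotesize 1:} & for $j=2,\ldots,M$:\\
{\footnotesize 2:} & \quad Find the integer $i$ with $i+j$ odd and $-1<i-\chi j\le1$.\\
{\footnotesize 3:} & \quad If $i=0$ or \eqref{eq:adm} fails, continue with the next $j$.\\
{\footnotesize 4:} & \quad Find the zero $s_*$ of $L_u$ in $(0,s_{ij})$ by bisection. For each trial value $s$,\\
 & \quad\quad compute $\omega(s)$ by bisection for $L=0$ on \eqref{eq:ray}.\\
{\footnotesize 5:} & \quad Add $(s_*\omega(s_*),\omega(s_*))$ to the output.
\end{tabular}\\
\rule{\textwidth}{0.5pt}

\section{Examples}\label{sec:ex}

\begin{example}
Let $\nu=1/3$, so that $\chi=1/2$. By \eqref{eq:window}, an admissible pair has $j=2i$ or $j=2i-1$. In the second case $i$ is even, so $j\ge3$, while \eqref{eq:adm} requires $j<8/\pi$. The admissible pairs are therefore $(l,2l)$ with odd $l$. The curves with a ZGV point are exactly $S_1,S_4,S_7,\ldots$
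\end{example}

\begin{example}
Let $\nu=7/16$, so that $\chi=1/3$. Parity and \eqref{eq:window} give $j=3i-1$, and \eqref{eq:adm} becomes $j<16/(\sqrt3\pi)=2.94\ldots$ The entire Lamb spectrum has a single ZGV point, which lies on $S_1$. For $\nu=23/48$ we have $\chi=1/5$, and all dispersion curves are strictly increasing.
\end{example}

\begin{example}
Let $\nu=1/4$, so that $\chi=1/\sqrt3$. If $i+j$ is odd, then $l=3i^2-j^2\equiv3\pmod4$. For an admissible pair, \eqref{eq:window} and \eqref{eq:theta} give $-3<l<10$, and $l=7$ is impossible modulo $3$. Conversely, the inequality $\frac2\pi\arctan x\ge x/2$ on $[0,1]$ shows that all pairs with $l=-1$ or $l=3$ are admissible. So the ZGV points correspond to the positive solutions of the Pell equations
\[
j^2-3i^2=1\qquad\text{and}\qquad j^2-3i^2=-3.
\]
The first pairs are $(1,2)$, $(2,3)$, $(4,7)$, $(7,12)$, $(15,26)$ and $(26,45)$. They belong to the curves $S_1$, $A_2$, $A_5$, $S_9$, $S_{20}$ and $A_{35}$.
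\end{example}

\section{Conclusions}

In a homogeneous isotropic plate with free faces, every critical point of a Lamb dispersion curve with $k>0$ is a nondegenerate minimum. It follows that a curve has a ZGV point exactly when it starts downwards, and that the ZGV points are listed by the integer pairs of Definition~\ref{def:adm}. Their number below a given frequency grows logarithmically for almost every Poisson ratio. For exceptional ratios it can grow linearly, stay bounded, or be zero.

The proof uses the explicit form of the Rayleigh--Lamb equation and concerns real wavenumbers only. For anisotropic or layered plates, where a curve can have several ZGV points, general methods such as those of \cite{Kiefer,Ples} are still needed.

\end{document}
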